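\documentclass[11pt]{article}
\usepackage{amssymb,amsmath}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Pg}{P_{g_\theta}}
\newcommand{\Ph}{P_{h_\gamma}}
\newcommand{\Eg}{E_{g_\theta}}
\newcommand{\Eh}{E_{h_\gamma}}
\newcommand{\Reg}{\mathcal R}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{When Separate Parametric Families Admit a Uniformly Most Powerful Test up to Finitely Many Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether two separate parametric families admit a test that is nearly most powerful against every alternative at once. The families are smooth and compact and satisfy moment conditions. Each alternative is assumed to have a unique, interior and nondegenerate least favorable null distribution. If the map from an alternative to its Kullback--Leibler closest null is an embedding, then, for large $n$, a penalized likelihood ratio test based on $n+N$ observations is at least as powerful, at every alternative, as every test of the same level based on $n$ observations. The number $N$ depends neither on $n$ nor on the level, which may range from a fixed value below $1/2$ down to $e^{-rn}$ for some $r>0$. Under a linear independence condition we prove two converses. At fixed levels the embedding property is necessary. At exponentially small levels a packing number gives the unavoidable inflation of the type II error up to a constant factor. In a lognormal versus exponential problem to which the new test applies, both Cox's one-sided test and the generalized likelihood ratio test lose a positive fraction of the sample.
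\end{abstract}

\section{Introduction}

The choice between two parametric models with no distribution in common was posed as a testing problem by \citet{cox61,cox62}. One observes independent variables $X_1,\dots,X_n$ with a common $\mu$-density $f$ and tests
\begin{equation}\label{problem}
H_0: f\in\{g_\theta:\theta\in\Theta\}\quad\mbox{against}\quad H_1: f\in\{h_\gamma:\gamma\in\Gamma\}.
\end{equation}
Let $l_g(\theta)$ and $l_h(\gamma)$ be the log-likelihoods, maximized at $\hat\theta$ and $\hat\gamma$. The generalized likelihood ratio test uses $\log LR_n=l_h(\hat\gamma)-l_g(\hat\theta)$. Cox's test first subtracts an estimate of the null mean of this quantity.

Separate families have no local alternatives, so the usual asymptotic optimality theory does not apply. \citet{cox13} expected that large deviations would have to take its place. \citet{lly} carried this out for the generalized likelihood ratio test. They proved that its worst-case error probabilities decay at the smallest pairwise index of \citet{chernoff}, which makes the test minimax on the exponential scale. That result is governed by the hardest pair of distributions. It leaves open the Neyman--Pearson question: at a given level, can one test be about as powerful as possible against \emph{every} $h_\gamma$?

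On the exponential scale, such uniform optimality goes back to \citet{hoeffding} and \citet{brown}. Bahadur slopes of tests for \eqref{problem} were compared by \citet{pesaran} and \citet{rukhin}. On finer scales, not knowing the alternative usually has a price. It can be measured by the deficiency, that is, the number of additional observations needed \citep{hl}. \citet{kallenberg} showed that likelihood ratio tests in multivariate exponential families typically have Chernoff deficiency $O(\log n)$. For a simple null, higher-order terms were studied by \citet{huang}, \citet{moulin}, \citet{watanabe} and \citet{harsha}; at a fixed level the loss appears at order $\sqrt n$. For two convex classes on a finite alphabet, \citet{vera} found the polynomial order of the worst-case type II error. Special structure can remove the price. For example, \citet{hao} showed that a conditional e-variable avoids a $\log n$ penalty when two exponential families share their sufficient statistic.

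We show that such structure is not needed, and we identify the property that matters. Let $D$ denote the Kullback--Leibler divergence and put
\[
\Pi_0(\gamma)=\arg\min_{\theta\in\Theta}D(g_\theta\|h_\gamma).
\]
We work with smooth compact families under moment conditions, and assume that this minimum is unique, interior and nondegenerate. The results are as follows.
\begin{enumerate}
\item If $\Pi_0$ is an embedding, one test has bounded deficiency relative to the most powerful test against each alternative. This holds uniformly over levels between $e^{-rn}$, for some $r>0$, and any fixed $\alpha_0<1/2$ (Theorem~\ref{ThmMain}).
\item Under a linear independence condition on the log-likelihood ratios, bounded deficiency at a fixed level is possible only if $\Pi_0$ is an embedding. If $\Pi_0$ is not injective, the best possible deficiency has order $\sqrt n$ (Theorem~\ref{ThmFixed}).
\item Under the same condition, the unavoidable loss for an arbitrary projection is described by a weighted packing number (Theorem~\ref{ThmGeneral}). At exponentially small levels this determines the loss in type II error up to a constant factor. When the projection has constant rank, the dimension that enters is that of its fibers.
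\end{enumerate}
We also give conditions under which the two classical tests miss even the optimal exponent.

The explanation of the first result is that the level constraint provides a separate budget $\alpha$ for each $\theta$. Power against $h_\gamma$ draws only on the budgets of those $\theta$ that are close to $\Pi_0(\gamma)$. Alternatives with different projections therefore do not compete, and the nuisance parameters of the null can cancel the cost of the unknown parameters of the alternative.

Section~\ref{SecMain} constructs the test and gives the converse at fixed levels. Section~\ref{SecGen} treats general projections, Section~\ref{SecCox} the classical tests, and Section~\ref{SecEx} three examples. Section~\ref{SecEnd} lists what remains open. The proofs are in the appendices.

\section{Main results}\label{SecMain}

\subsection{Simple hypotheses -- a review of Hoeffding's exponent}

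Put $l_{\theta\gamma}=\log h_\gamma-\log g_\theta$. The following conditions are used throughout.
\begin{itemize}
\item[A1] The sets $\Theta\subset R^{d_g}$ and $\Gamma\subset R^{d_h}$ are compact and convex, with nonempty interiors. All densities are positive, and no $g_\theta$ defines the same distribution as any $h_\gamma$.
\item[A2] For each $x$, the function $l_{\theta\gamma}(x)$ is infinitely differentiable on a neighborhood of $\Theta\times\Gamma$. Let $V_j(x)$ be the largest absolute value on $\Theta\times\Gamma$ of its partial derivatives of orders $0,\dots,j$. Then $\sup_\theta\Eg V_j^p+\sup_\gamma\Eh V_j^p<\infty$ for all $j$ and $p$.
\end{itemize}
Exponential moments are not required, and lattice distributions are allowed.

For a pair $(\theta,\gamma)$ and $0\le\lambda\le1$, let $K(\lambda)=\log\int g_\theta^{1-\lambda}h_\gamma^\lambda\,d\mu$. The distribution $Q$ with density $g_\theta^{1-\lambda}h_\gamma^\lambda e^{-K(\lambda)}$ satisfies $D(Q\|g_\theta)=\lambda K'(\lambda)-K(\lambda)$, which increases from $0$ to $D(h_\gamma\|g_\theta)$. Let
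\[
\bar s=\min_{\theta,\gamma}\{2D(h_\gamma\|g_\theta)\}^{1/2}.
\]
For $0\le s<\bar s$, let $\lambda_s(\theta,\gamma)$ be the value of $\lambda$ at which $D(Q\|g_\theta)=s^2/2$, and let $Q_{\theta\gamma}$ be the corresponding distribution. Define
\begin{equation}\label{rho}
\rho_s(\theta,\gamma)=D(Q_{\theta\gamma}\|h_\gamma)=s^2/2-K'\{\lambda_s(\theta,\gamma)\}.
\end{equation}
This is the best type II exponent for $g_\theta$ against $h_\gamma$ when the type I exponent is $s^2/2$ \citep{hoeffding}. It is positive and decreasing in $s$, and $\rho_0(\theta,\gamma)=D(g_\theta\|h_\gamma)$. The Chernoff index of the pair is the point at which the two exponents agree.

\subsection{The power envelope for a composite null}

Fix $\alpha_0\in(0,1/2)$ and a compact interval $J\subset[0,\bar s)$. To a level $\alpha$ and a sample size $n$ we attach
\[
z=\bar\Phi^{-1}(\alpha),\qquad s=z/\sqrt n,
\]
where $\bar\Phi$ is the standard normal tail function. The level is \emph{in range} if $\alpha\le\alpha_0$ and $s\in J$. For $J=[0,s_0]$, every level between $e^{-ns_0^2/2}$ and $\alpha_0$ is in range.
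\begin{itemize}
\item[A3] For every $s\in J$ and $\gamma\in\Gamma$, the function $\theta\mapsto\rho_s(\theta,\gamma)$ has a unique minimizer $\Pi_s(\gamma)$. It is interior to $\Theta$, and the Hessian there is positive definite.
\end{itemize}
We call $\Pi_s$ the \emph{projection}, and write $\rho_s(\gamma)$ and $\lambda_s(\gamma)$ for the values at $\theta=\Pi_s(\gamma)$. The projection is smooth in $(s,\gamma)$. It is an \emph{immersion} if its derivative has rank $d_h$ everywhere, and an \emph{embedding} if it is also injective.

Below, $c$ and $C$ are positive constants that depend only on the two families, $J$ and $\alpha_0$, and $u\asymp v$ means $c\le u/v\le C$. Unless stated otherwise, assertions hold for all $n\ge n_0$, uniformly in the parameters and in the levels in range.

A possibly randomized test $\phi$ has level $\alpha$ if $\sup_\theta\Eg\phi\le\alpha$. Its type II error probability is $\beta_n(\phi,\gamma)=\Eh(1-\phi)$. The envelope
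\[
\beta_n^*(\alpha,\gamma)=\inf\{\beta_n(\phi,\gamma):\phi\mbox{ has level }\alpha\}
\]
is the error of a statistician who is told $\gamma$. For a simple null, its order follows from classical estimates \citep{br,strassen}. The composite case is as follows.

\begin{lemma}\label{LemEnv}
Under A1--A3,
\[
\beta_n^*(\alpha,\gamma)\asymp\eps_n(\gamma),\qquad\mbox{where}\quad\eps_n(\gamma)=n^{-1/2}e^{-n\rho_s(\gamma)}.
\]
If $J=[0,s_0]$, then for every integer $N\ge0$,
\begin{equation}\label{exchange}
ce^{cN}\le\beta_n^*(\alpha,\gamma)/\beta_{n+N}^*(\alpha,\gamma)\le Ce^{CN}.
\end{equation}
\end{lemma}

We measure the price of not knowing $\gamma$ by
\[
\Reg_n(\alpha)=\inf_{\phi\text{ of level }\alpha}\ \sup_{\gamma\in\Gamma}\frac{\beta_n(\phi,\gamma)}{\beta_n^*(\alpha,\gamma)}\ \ge1.
\]
A uniformly most powerful test would give $\Reg_n=1$. By \eqref{exchange}, $\log\Reg_n$ is the smallest attainable deficiency, up to constant factors and a bounded term.

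\subsection{A test with bounded deficiency}

Define
\begin{equation}\label{stat}
T_n(\gamma)=\min_{\theta\in\Theta}\Big[l_h(\gamma)-l_g(\theta)+\frac n2\{\rho_s(\theta,\gamma)+\rho_s(\gamma)\}\Big]-\frac{z^2}2,
\end{equation}
and let $\phi_{n,\alpha}$ reject $H_0$ when $\max_\gamma T_n(\gamma)>b$, for a constant $b$. Without the deterministic terms, $\max_\gamma T_n(\gamma)$ would be $\log LR_n$. The main result is the following.

\begin{theorem}\label{ThmMain}
Suppose that A1--A3 hold with $J=[0,s_0]$ and that $\Pi_s$ is an embedding for each $s\in J$. There are constants $b$, $C$, $N$ and $n_0$ such that, for all $n\ge n_0$ and all $\alpha$ in range, $\phi_{n,\alpha}$ has level $\alpha$ and
\[
\beta_n(\phi_{n,\alpha},\gamma)\le C\beta_n^*(\alpha,\gamma),\qquad
\beta_{n+N}(\phi_{n+N,\alpha},\gamma)\le\beta_n^*(\alpha,\gamma)\qquad\mbox{for all }\gamma\in\Gamma.
\]
\end{theorem}

\begin{remark}\label{RemOpen}
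Condition A3 and the embedding property are stable under small smooth perturbations. If they hold at $s=0$, they therefore hold on $[0,s_0]$ for some $s_0>0$. To apply the theorem with some such $s_0$, it suffices to examine the function $D(g_\theta\|h_\gamma)$.
\end{remark}

The level in Theorem~\ref{ThmMain} is guaranteed at each $n\ge n_0$, not only in the limit. Since \eqref{stat} decreases in $z$, the rejection regions are nested and define a single $p$-value. One may also replace $b$ by the smallest critical value that gives level $\alpha$, which can only increase the power.

The averaging in \eqref{stat} has a purpose. The term $n\rho_s(\theta,\gamma)$ alone would calibrate every pair $(\theta,\gamma)$ at level $\alpha$, in the spirit of Cox's centering, and would leave no slack for maximizing over $\gamma$. The term $n\rho_s(\gamma)$ alone would calibrate only the least favorable pair, and would leave too little slack for minimizing over $\theta$. Their average leaves a margin of order $n|\theta-\Pi_s(\gamma)|^2$ for both operations.

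\subsection{Necessity of the embedding condition}

In a one-sided problem with monotone likelihood ratio, all alternatives have the same projection, yet they call for the same test. A converse must exclude this, and we use the following condition. Linear independence is understood modulo $\mu$-null sets.
\begin{itemize}
\item[A4] For all $\theta$ and all $\gamma\ne\gamma'$, the functions $1,l_{\theta\gamma},l_{\theta\gamma'}$ are linearly independent. For all $\theta$ and $\gamma$, so are $1$, $l_{\theta\gamma}$ and the components of $\nabla_\gamma\log h_\gamma$.
\end{itemize}

\begin{theorem}\label{ThmFixed}
Suppose that A1--A4 hold with $J=[0,s_0]$, $s_0>0$, and fix $\alpha\le\alpha_0$. With constants that may depend on $\alpha$,
\begin{equation}\label{twopoint}
\log\Reg_n(\alpha)\ge c\sqrt n\,|\gamma-\gamma'|-Cn|\Pi_0(\gamma)-\Pi_0(\gamma')|^2-C\qquad\mbox{for all }\gamma,\gamma'\in\Gamma.
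\end{equation}
The sequence $\Reg_n(\alpha)$ is bounded if $\Pi_0$ is an embedding and tends to infinity otherwise. If $\Pi_0$ is not injective, then $\log\Reg_n(\alpha)\asymp\sqrt n$.
\end{theorem}

The last case always occurs when $d_h>d_g$, by invariance of domain.

\section{Results for general projections}\label{SecGen}

When the projection is not an embedding, we count the alternatives that need different tests but draw on the same part of the null family.

\begin{definition}
A cluster is a finite set $F\subset\Gamma$ whose points are at mutual distances at least $1/z$ and whose image $\Pi_s(F)$ has diameter at most $(ns)^{-1/2}$. With $\nu_s(\gamma)=\lambda_s(\gamma)/\{1-\lambda_s(\gamma)\}$, put
\[
B_n=\min\Big\{B\ge0:\ \sum_{\gamma\in F}e^{-\nu_s(\gamma)B}\le1\mbox{ for every cluster }F\Big\}.
\]
\end{definition}

\begin{theorem}\label{ThmGeneral}
Under A1--A4, uniformly over the levels in range,
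\[
|\log\Reg_n(\alpha)-B_n|\le C/s.
\]
The upper bound on $\Reg_n$ does not require A4. It is attained, for a suitable constant $H$, by the test that rejects when $\max_\gamma\{1-\lambda_s(\gamma)\}T_n(\gamma)>B_n+H/s$.
\end{theorem}

When $s$ is bounded away from zero, as in Chernoff's regime, this says that $\Reg_n\asymp e^{B_n}$, whatever singularities the projection may have.

\begin{corollary}\label{Cor}
Assume A1--A4 and let $\alpha_n$ be levels in range.
\begin{itemize}
\item[(i)] Suppose that $s\to s_*>0$. Then $\Reg_n(\alpha_n)$ is bounded if $\Pi_{s_*}$ is an immersion and tends to infinity otherwise.
\item[(ii)] Suppose that $\alpha_n\to0$ and that the derivative of $\Pi_s$ has rank $d_h-k$ on all of $J\times\Gamma$. Then
\[
\log\Reg_n(\alpha_n)=\{k+o(1)\}\,\log z\ \max_{\gamma\in\Gamma}\frac{1-\lambda_s(\gamma)}{\lambda_s(\gamma)}.
\]
\end{itemize}
\end{corollary}

At exponentially small levels $\log z\sim\frac12\log n$. The familiar logarithmic penalty thus appears, but it is charged only for the $k$ directions along the fibers of the projection.

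\section{Comparison with the classical tests}\label{SecCox}

Let $\kappa(\theta)=\min_\gamma D(g_\theta\|h_\gamma)$. With its asymptotic centering, Cox's statistic is $\log LR_n+n\kappa(\hat\theta)$. By \emph{Cox's one-sided test} we mean any test that rejects when this statistic exceeds a nonnegative, possibly random, critical value. At a fixed level the envelope has exponent $\rho_0(\gamma)$.

\begin{proposition}\label{PropCox}
Assume A1--A3 with $0\in J$. Fix $\gamma$ and let $\theta=\Pi_0(\gamma)$. Each of the following sequences of tests satisfies $\limsup_n\{-n^{-1}\log\beta_n(\phi_n,\gamma)\}<\rho_0(\gamma)$.
\begin{itemize}
\item[(i)] The generalized likelihood ratio test with a nonrandom critical value and fixed level $\alpha<1$, provided that $\kappa(\theta)>\min\kappa$.
\item[(ii)] Cox's one-sided test, provided that the null family is identifiable, $\kappa(\theta)$ is attained at a unique point $\gamma_\theta$, and $1$, $l_{\theta\gamma}$, $l_{\theta\gamma_\theta}$ and the components of $\nabla_\theta\log g_\theta$ are linearly independent.
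\end{itemize}
\end{proposition}

In these cases the deficiency grows at least linearly in $n$. Near $g_\theta$, Cox's test looks toward the alternative $\gamma_\theta$ that is closest to $g_\theta$. An optimal test must instead look toward the alternative for which $g_\theta$ is the closest null.

\section{Examples}\label{SecEx}

In each example, $\Gamma$ is a compact interval or rectangle inside the natural parameter space, and $\Theta$ is one that contains $\Pi_0(\Gamma)$ in its interior. Conditions A1 and A2 are immediate.

\begin{example}
Let $g_\theta$ be the density of $e^Z$ with $Z\sim N(0,\theta)$, and let $h_\gamma$ be exponential with mean $\gamma$. This is the first example of \citet{lly}. Here
\[
D(g_\theta\|h_\gamma)=\log\gamma+e^{\theta/2}/\gamma-\tfrac12\log(2\pi e\theta)
\]
has a positive second derivative in $\theta$, and $\Pi_0$ is the inverse of $\theta\mapsto\theta e^{\theta/2}$. This is an embedding, so Theorem~\ref{ThmMain} applies by Remark~\ref{RemOpen}.

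On the other hand, $\gamma_\theta$ is the point of $\Gamma$ nearest to $e^{\theta/2}$, and $l_{\theta\gamma}(x)$ equals $\log x+(\log x)^2/(2\theta)-x/\gamma$ plus a constant. Hence Proposition~\ref{PropCox}(ii) applies at every interior $\gamma\ne\sqrt e$. If $\sqrt e\in\Gamma$, then $\kappa$ is minimized only at $\theta=1$, and part (i) applies at the same alternatives.
\end{example}

\begin{example}
Let $g_\theta$ be Poisson with mean $\theta$ and entropy $S(\theta)$, and let $h_\gamma$ be geometric with mean $\gamma$. Then $D(g_\theta\|h_\gamma)=\theta\log(1+1/\gamma)+\log(1+\gamma)-S(\theta)$. We have $S'(\theta)=\Eg\log\{(X+1)/\theta\}$, which lies between $-\log\theta$ and $\log(1+1/\theta)$, and
\[
S''(\theta)=\Eg\log\frac{X+2}{X+1}-\frac1\theta<\Eg\frac1{X+1}-\frac1\theta=-\frac{e^{-\theta}}\theta.
\]
So the equation $S'(\theta)=\log(1+1/\gamma)$ defines an embedding, and Theorem~\ref{ThmMain} applies.
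\end{example}

\begin{example}
Compare the exponential family with the lognormal family in which $\log X\sim N(m,v)$ and both parameters are unknown. If the lognormal family is the null, then
\[
D(g_{m,v}\|h_\gamma)=\log\gamma+e^{m+v/2}/\gamma-m-\tfrac12\log(2\pi ev)
\]
has a positive definite Hessian in $(m,v)$, and $\Pi_0(\gamma)=(\log\gamma-\frac12,1)$. The deficiency is bounded.

Now let the exponential family with mean $\theta$ be the null. Up to a term free of $\theta$, the divergence is $(\log\theta-e_0-m)^2/(2v)$, where $e_0$ is Euler's constant. Thus $\Pi_0(m,v)=e^{m+e_0}$. Condition A4 holds because $l_{\theta\gamma}$ contains the term $x/\theta$, whereas $\log h_\gamma$ is a quadratic polynomial in $\log x$. The best deficiency at a fixed level has order $\sqrt n$, and Corollary~\ref{Cor}(ii) applies with $k=1$ on some interval $[0,s_0]$.
\end{example}

\section{Concluding remarks}\label{SecEnd}

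Under A1--A4, the existence of a nearly uniformly most powerful test of separate families is decided by the geometry of one finite-dimensional map. We have not determined the smallest $N$ in Theorem~\ref{ThmMain}, and the proof does not give a practical bound on it. Nor have we treated alternatives that have several least favorable nulls, or whose least favorable null lies on the boundary. At fixed levels, when $\Pi_0$ is injective but not an immersion, we have only the lower bound \eqref{twopoint} and the upper bound $O(\sqrt n)$.

\appendix

\section{Proof of Lemma \ref{LemEnv}}

\paragraph{Preliminaries} We often suppress $s$, $\theta$ and $\gamma$. For a given pair write $\lambda=\lambda_s(\theta,\gamma)$, and let $Q$ denote both $Q_{\theta\gamma}$ and its $n$-fold product. Put
\[
t=K'(\lambda),\qquad \sigma^2=K''(\lambda),\qquad \delta=\rho_s(\theta,\gamma)-\rho_s(\gamma),\qquad W=W_{\theta\gamma}=\sum_{i=1}^n\{l_{\theta\gamma}(X_i)-t\}.
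\]
Also put $a=n^{-1/2}e^{-z^2/2}$. Since $z\ge c$, Mills' ratio gives $a\asymp s\alpha$. By \eqref{rho},
\begin{equation}\label{TW}
T_n(\gamma)=\min_\theta\{W_{\theta\gamma}-n\delta(\theta,\gamma)/2\},
\end{equation}
\begin{equation}\label{com}
\frac{d\Pg}{dQ}=e^{-z^2/2-\lambda W},\qquad\frac{d\Ph}{dQ}=e^{-n\rho_s(\theta,\gamma)+(1-\lambda)W}.
\end{equation}

A derivative of order $j$ of $g_\theta^{1-\lambda}h_\gamma^\lambda$ in $(\theta,\gamma,\lambda)$ is bounded by $C_j(1+V_j)^j(g_\theta+h_\gamma)$. By Scheff\'e's lemma, the Cauchy--Schwarz inequality and A2, this bound is continuous in $(\theta,\gamma)$ as an element of $L^1(\mu)$. We may therefore differentiate under the integral, and $K$ is smooth on $\Theta\times\Gamma\times[0,1]$. The same argument applies to tilted expectations of $l_{\theta\gamma'}$. The density of $Q$ is at most $C(g_\theta+h_\gamma)$, so each moment of $V_j$ is bounded under $Q$. By A1 and compactness, $K''\asymp1$.

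The identity $s=\lambda\{2\int_0^1uK''(u\lambda)\,du\}^{1/2}$ expresses $s$ as a smooth function of $\lambda$, whose derivative is positive because $s\,ds/d\lambda=\lambda K''(\lambda)$. Hence $\lambda/s$ is smooth and positive for $0\le s\le\max J$, and
\begin{equation}\label{lam}
\lambda\asymp s,\qquad 1-\lambda\ge c,\qquad|\nabla_{\theta,\gamma}\lambda|\le Cs,\qquad\lambda\sigma/s=1+O(s).
\end{equation}
By A3, compactness and the implicit function theorem, $\Pi_s$ is smooth and
\begin{equation}\label{del}
\delta\asymp|\theta-\Pi_s(\gamma)|^2,\qquad|\nabla_\theta\delta|\le C|\theta-\Pi_s(\gamma)|.
\end{equation}
Differentiate $\lambda t=K(\lambda)+s^2/2$ in the parameters. The terms containing $\nabla\lambda$ cancel, which leaves $\nabla_\gamma t=E^Q\nabla_\gamma l_{\theta\gamma}$ and $\lambda\nabla_\theta t=-(1-\lambda)E^Q\nabla_\theta l_{\theta\gamma}$. As $\nabla_\theta t=-\nabla_\theta\delta$, we get
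\begin{equation}\label{grad}
E^Q\nabla_\gamma W=0,\qquad E^Q\nabla_\theta W=n\nabla_\theta\delta/(1-\lambda).
\end{equation}

Call $Y=n^{-1/2}\sum_i\{\eta(X_i)-E^Q\eta\}$ a \emph{normalized sum} for $Q$ if the vector function $\eta$ satisfies $|\eta|\le CV_1$. The next two lemmas are proved in Appendix~\ref{AppLem}.

\begin{lemma}\label{LemLocal}
Let $Y$ be a normalized sum for $Q$, and fix $p\ge0$ and $M>0$. The following hold with constants that may depend on $p$ and $M$.
\begin{itemize}
\item[(a)] $E^Q\{(1+|Y|)^p;\,x\le W\le x+1\}\le Cn^{-1/2}$ for all $x$.
\item[(b)] $Q(W\in I)\ge(c|I|-C)n^{-1/2}$ for every interval $I\subset[-M\sqrt n,M\sqrt n]$.
\item[(c)] For all $x$,
\[
\Eg\{(1+|Y|)^p;\,W>x\}\le C\alpha e^{-\lambda x},\qquad
\Eh\{(1+|Y|)^p;\,W\le x\}\le C\eps_n(\gamma)e^{(1-\lambda)x-n\delta}.
\]
\item[(d)] $\Pg(W>x)\le\alpha-a(cx-C)$ for $0\le x\le1/s$, and $\Pg(W>-x)\ge\alpha+a(cx-C)$ for $0\le x\le\sqrt n$.
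\end{itemize}
\end{lemma}

\begin{lemma}\label{LemSob}
Let $U\subset R^d$ be compact and convex with nonempty interior, and let $p>d$ and $\ell\ge\ell_0>0$. If $f\in C^1(U)$ and $f(y_0)\ge0$, then
\[
1\le C\ell^d\int_{\{y\in U:\,|y-y_0|\le1/\ell\}}(1+|\nabla f(y)|/\ell)^p\,1\{f(y)>-1\}\,dy,
\]
where $C$ depends only on $U$, $p$ and $\ell_0$.
\end{lemma}

Bounding an excursion probability through the volume of a slightly lower excursion set is the idea of the random field lemma of \citet{lly}. Here it is combined with a Sobolev inequality, a device familiar from \citet{ih}, so that only a constant factor is lost. From now on $p=d_g+d_h+1$.

\paragraph{Lower bound} By \eqref{com}, $d\Pg/d\Ph\le ae^{n\delta-x}/\eps_n(\gamma)$ on $\{W>x\}$. So every test $\phi$ satisfies
\begin{equation}\label{NP}
\Eg(1-\phi;\,W_{\theta\gamma}>x)\le a\,e^{n\delta-x}\,\beta_n(\phi,\gamma)/\eps_n(\gamma).
\end{equation}
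Take $\theta=\Pi_s(\gamma)$. By Lemma~\ref{LemLocal}(d), there is a constant $x_0$ with $\Pg(W>-x_0)\ge\alpha+a$. If $\phi$ has level $\alpha$, the left side of \eqref{NP} at $x=-x_0$ is at least $a$. Hence $\beta_n(\phi,\gamma)\ge e^{-x_0}\eps_n(\gamma)$.

\paragraph{Upper bound} We claim that, for each fixed $M$,
\begin{equation}\label{typeII}
\Ph\{T_n(\gamma)\le b\}\le C\eps_n(\gamma)e^{\{1-\lambda_s(\gamma)\}b}\qquad\mbox{for }0\le b\le M\sqrt n.
\end{equation}
On this event, the function $f(\theta)=b+n\delta/2-W_{\theta\gamma}$ is nonnegative somewhere. Put $v=\sqrt n|\theta-\Pi_s(\gamma)|$. By \eqref{del} and \eqref{grad}, $|\nabla f|/\sqrt n\le|Y|+Cv$, where $Y$ is a normalized sum for $Q_{\theta\gamma}$. Lemma~\ref{LemSob} with $\ell=\sqrt n$ and Lemma~\ref{LemLocal}(c) bound the probability by
\[
C\eps_n(\gamma)\,n^{d_g/2}\int_\Theta(1+v)^p\exp\{(1-\lambda)(b+n\delta/2)-n\delta\}\,d\theta.
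\]
By \eqref{lam}, $|\lambda-\lambda_s(\gamma)|b\le Cv$. The exponent is thus at most $\{1-\lambda_s(\gamma)\}b+Cv-cv^2$, and \eqref{typeII} follows.

There is a constant $b$ such that $\Pg(W_{\theta\gamma}>b)\le\alpha$ for all $\theta$ and $\gamma$. Indeed, Lemma~\ref{LemLocal}(d) gives a constant $b_1$ that works when $s\le1/b_1$, and part (c) gives one that works when $s>1/b_1$. Since $T_n(\gamma)\le W_{\theta\gamma}$, the test that rejects when $T_n(\gamma)>b$ has level $\alpha$. By \eqref{typeII}, $\beta_n^*\le C\eps_n$.

Finally, fix $z$. The derivative of $m\mapsto m\rho_{z/\sqrt m}(\theta,\gamma)$ is $\rho_s-(s/2)\partial_s\rho_s$, evaluated at $s=z/\sqrt m$, and this lies in $[c,C]$. Therefore $m\rho_{z/\sqrt m}(\gamma)$ increases by an amount between $cN$ and $CN$ as $m$ goes from $n$ to $n+N$. This gives \eqref{exchange}.

\section{Proof of Theorem \ref{ThmMain}}

For any constant $b\ge0$, both bounds on the type II error follow from \eqref{typeII} and Lemma~\ref{LemEnv}. It remains to find a constant $b$ that gives level $\alpha$.

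Fix $\theta$, write $W_\gamma=W_{\theta\gamma}$, and let $\gamma_0$ minimize $|\Pi_s(\gamma)-\theta|$. By compactness, the embedding property gives $|\Pi_s(\gamma)-\Pi_s(\gamma')|\ge c|\gamma-\gamma'|$ uniformly on $J$. Consequently
\[
|\Pi_s(\gamma)-\theta|\ge\tfrac12|\Pi_s(\gamma)-\Pi_s(\gamma_0)|\ge c|\gamma-\gamma_0|.
\]
With $u=\sqrt n|\gamma-\gamma_0|$, we thus have $n\delta/2\ge c_1u^2$ for a constant $c_1>0$. By \eqref{TW}, rejection implies that $f(\gamma)=W_\gamma-b-c_1u^2$ is positive somewhere. By \eqref{grad}, $Y=\nabla_\gamma W_\gamma/\sqrt n$ is a normalized sum for $Q_{\theta\gamma}$. Lemma~\ref{LemSob} gives
\begin{equation}\label{phibound}
\phi_{n,\alpha}\le Cn^{d_h/2}\int_\Gamma(1+u)^p(1+|Y|)^p\,1\{W_\gamma>b-1+c_1u^2\}\,d\gamma.
\end{equation}
We take $b\ge3$. No constant below depends on $b$.

\paragraph{Small $s$} Here a constant factor in the level cannot be absorbed by a constant change of $b$. We therefore compare $\phi_{n,\alpha}$ with the single event $\{W_{\gamma_0}>b/2\}$.

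The function $m(\gamma,\gamma')=t(\theta,\gamma')-E^{Q_{\theta\gamma}}l_{\theta\gamma'}$ is smooth in all its arguments, including $s$, and vanishes identically at $s=0$. Its Hessian in $\gamma'$ is therefore $O(s)$. At $\gamma'=\gamma$ it vanishes together with its gradient in $\gamma'$, by \eqref{grad}. Hence
\begin{equation}\label{drift}
|E^{Q_{\theta\gamma}}W_{\gamma'}|=n|m(\gamma,\gamma')|\le Cns|\gamma-\gamma'|^2.
\end{equation}
Choose $s_1>0$ so that $Cs_1\le c_1/2$ in \eqref{drift}. For $s\le s_1$ and $\gamma\ne\gamma_0$ we then have
\[
W_\gamma-W_{\gamma_0}\le c_1u^2/2+uY',
\]
where $Y'$ is the normalized sum for $Q_{\theta\gamma}$ with $\eta=(l_{\theta\gamma}-l_{\theta\gamma_0})/|\gamma-\gamma_0|$.

Put $w=b-1+c_1u^2\ge2$. On the event $G=\{W_\gamma>w,\ W_{\gamma_0}\le b/2\}$,
\[
uY'\ge W_\gamma-(w+1)/2\ge W_\gamma/4.
\]
Also $d\Pg/dQ_{\theta\gamma}\le e^{-z^2/2}$ on $G$. Let $q=p+d_h+3$. Split $G$ according to $w+j<W_\gamma\le w+j+1$, insert the factor $\{4u|Y'|/(w+j)\}^q\ge1$, and apply Lemma~\ref{LemLocal}(a) to the vector $(Y,Y')$. Since $w\ge c(1+u)^2$, this yields
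\[
(1+u)^p\Eg\{(1+|Y|)^p;\,G\}\le Ca(1+u)^{p+q}\sum_{j\ge0}(w+j)^{-q}\le Ca(1+u)^{-d_h-1}.
\]
Integrating in \eqref{phibound} gives $\Eg(\phi_{n,\alpha};\,W_{\gamma_0}\le b/2)\le Ca$. If $b/2\le1/s$, Lemma~\ref{LemLocal}(d) now shows that
\[
\Eg\phi_{n,\alpha}\le\Pg(W_{\gamma_0}>b/2)+Ca\le\alpha-a(cb-C).
\]
So a constant $b_1$ gives level $\alpha$ whenever $s\le s_2=\min(s_1,2/b_1)$.

\paragraph{The remaining values of $s$} For $s>s_2$ we have $\lambda\ge c$. Then \eqref{phibound} and Lemma~\ref{LemLocal}(c) give
\[
\Eg\phi_{n,\alpha}\le C\alpha\,n^{d_h/2}\int_\Gamma(1+u)^pe^{-c(b-1+c_1u^2)}\,d\gamma\le C\alpha e^{-cb}.
\]
This is at most $\alpha$ for a constant $b=b_2$. The choice $b=\max(b_1,b_2)$ covers all levels in range.

\section{Proof of Theorem \ref{ThmFixed}}

We first record a consequence of A4. Uniformly in $\theta$, $\gamma\ne\gamma'$ and $0\le s\le\max J$,
\begin{equation}\label{cov}
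\mbox{the covariance matrix of }\Big(l_{\theta\gamma},\ \frac{l_{\theta\gamma'}-l_{\theta\gamma}}{|\gamma'-\gamma|}\Big)\mbox{ under }Q_{\theta\gamma}\mbox{ has eigenvalues in }[c,C].
\end{equation}
The upper bound follows from A2. If the lower bound failed, we could pass to a subsequence along which $(s,\theta,\gamma,\gamma')$ and the unit vector $e=(\gamma'-\gamma)/|\gamma'-\gamma|$ converge. The limiting covariance matrix would be singular. But it is the covariance matrix of $l_{\theta\gamma}$ and either a difference quotient or $e^\top\nabla_\gamma\log h_\gamma$, which contradicts A4.

By Lemma~\ref{LemEnv}, there is a level $\alpha$ test $\phi$ such that
\begin{equation}\label{R}
\beta_n(\phi,\gamma)\le e^R\eps_n(\gamma)\ \mbox{ for all }\gamma,\qquad\mbox{where } R=\log\Reg_n+C\ge0.
\end{equation}
Fix $\gamma\ne\gamma'$, and put $\theta=\Pi_s(\gamma)$ and $x=R+n\delta(\theta,\gamma')$. Applying \eqref{NP} to both alternatives gives
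\begin{equation}\label{two}
\Pg\{\max(W_{\theta\gamma},W_{\theta\gamma'})>x\}\le\alpha+2n^{-1/2}.
\end{equation}

Let $Z$ and $Z'$ be the sums of $l_{\theta\gamma}(X_i)$ and $l_{\theta\gamma'}(X_i)$, standardized under $g_\theta$. By \eqref{lam}, $t=K'(0)+sK''(0)^{1/2}+O(s^2)$. Since $z$ is fixed,
\[
W_{\theta\gamma}=\{nK''(0)\}^{1/2}(Z-z)+O(1),
\]
and likewise for $\gamma'$. The event in \eqref{two} therefore contains $\{\max(Z,Z')>y\}$, where $y=z+C(1+x)/\sqrt n$.

Write the correlation of $Z$ and $Z'$ as $\cos\psi$ with $0<\psi<\pi$. By \eqref{cov} at $s=0$, we have $\psi\ge\sin\psi\ge c|\gamma-\gamma'|$. For independent copies of a vector with identity covariance and bounded third moment, the error of the normal approximation is $O(n^{-1/2})$ uniformly over convex sets \citep{bentkus}. We apply this to the vector in \eqref{cov} after standardizing it, so the constant does not depend on $|\gamma-\gamma'|$. With the formula of \citet{plackett} for the bivariate normal distribution, we obtain
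\[
\Pg\{\max(Z,Z')>y\}\ge\bar\Phi(y)+\frac1{2\pi}\int_0^\psi\exp\Big(-\frac{y^2}{1+\cos\tau}\Big)d\tau-Cn^{-1/2}.
\]
If $x\le\sqrt n$, then $y$ is bounded and the right side is at least $\alpha+c|\gamma-\gamma'|-C(1+x)/\sqrt n$. Comparison with \eqref{two} gives $x\ge c\sqrt n|\gamma-\gamma'|-C$. If $x>\sqrt n$, the same inequality holds because $\Gamma$ is bounded. Since $\Pi_s-\Pi_0=O(n^{-1/2})$, \eqref{del} gives $n\delta(\theta,\gamma')\le Cn|\Pi_0(\gamma)-\Pi_0(\gamma')|^2+C$. This proves \eqref{twopoint}.

If $\Pi_0$ is an embedding, then $\Reg_n$ is bounded by Theorem~\ref{ThmMain} and Remark~\ref{RemOpen}. If $\Pi_0$ is not injective, then \eqref{twopoint} gives $\log\Reg_n\ge c\sqrt n$. The matching upper bound follows from Theorem~\ref{ThmGeneral} and \eqref{Bcrude} below.

Suppose finally that the derivative of $\Pi_0$ at $\gamma_*$ annihilates a unit vector $e$. Choose $\gamma_n\to\gamma_*$ with $\sqrt n\,{\rm dist}(\gamma_n,\partial\Gamma)\to\infty$, and put $\gamma_n'=\gamma_n+Me/\sqrt n$. Then $\Pi_0(\gamma_n')-\Pi_0(\gamma_n)=o(n^{-1/2})$, so \eqref{twopoint} gives $\liminf\log\Reg_n\ge cM-C$. As $M$ is arbitrary, $\Reg_n\to\infty$.

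\section{Proof of Theorem \ref{ThmGeneral}}

A cluster has at most $Cz^{d_h}$ points, and $\nu_s\asymp s$. Hence
\begin{equation}\label{Bcrude}
B_n+1/s\le Cs^{-1}\log(2+z)\le C\sqrt n.
\end{equation}
In particular $sB_n/z\le C$. Note also that $(ns)^{-1/2}=\sqrt s/z\le C/z$. For fixed $\theta$ put $\Lambda_\gamma=\lambda_s(\theta,\gamma)W_{\theta\gamma}$.

\paragraph{Upper bound} The test rejects when $T_n(\gamma)>b(\gamma)$ for some $\gamma$, where $b(\gamma)=(B_n+H/s)/\{1-\lambda_s(\gamma)\}$. By \eqref{typeII} and \eqref{Bcrude}, its type II error is at most $C\eps_n(\gamma)e^{B_n+H/s}$. We show that a large constant $H$ gives level $\alpha$.

Fix $\theta$. By \eqref{lam} and \eqref{grad}, $\nabla_\gamma\Lambda_\gamma/z=(\lambda\nabla_\gamma W+W\nabla_\gamma\lambda)/z$ is a normalized sum for $Q_{\theta\gamma}$. Lemma~\ref{LemSob} with $\ell=z$ and Lemma~\ref{LemLocal}(c) give, for every $\gamma'$ and $x$,
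\begin{equation}\label{cell}
\Pg\Big(\max_{|\gamma-\gamma'|\le1/z}\Lambda_\gamma\ge x\Big)\le C\alpha e^{-x}.
\end{equation}

Choose $\gamma_1,\gamma_2,\dots$ successively, for as long as possible, so that $\gamma_j$ minimizes $|\Pi_s(\gamma)-\theta|$ among the points at distance at least $1/z$ from all its predecessors. Every $\gamma$ is then within $1/z$ of some $\gamma_j$ for which $|\Pi_s(\gamma_j)-\theta|\le|\Pi_s(\gamma)-\theta|$. Put $v_j=(ns)^{1/2}|\Pi_s(\gamma_j)-\theta|$. For such $\gamma$ and $j$, \eqref{lam} and \eqref{del} give
\[
\lambda_s(\theta,\gamma)\,n\delta(\theta,\gamma)/2\ge cv_j^2,\qquad
\frac{\lambda_s(\theta,\gamma)}{1-\lambda_s(\gamma)}\ge\max\Big\{cs,\ \nu_s(\gamma_j)-\frac{Cs(1+v_j)}z\Big\}.
\]
Using \eqref{TW} and $sB_n/z\le C$, we see that $T_n(\gamma)>b(\gamma)$ implies
\[
\Lambda_\gamma\ge\nu_s(\gamma_j)B_n+cH+cv_j^2-C(1+v_j).
\]
By \eqref{cell}, the probability of rejection is at most
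\[
C\alpha e^{-cH}\sum_je^{-\nu_s(\gamma_j)B_n}e^{-cv_j^2}.
\]
Partition $R^{d_g}$ into cubes of diameter $(ns)^{-1/2}$. The points $\gamma_j$ that project into one cube form a cluster, so their weights $e^{-\nu_s(\gamma_j)B_n}$ add up to at most one. The Gaussian factor is summable over the cubes. The probability of rejection is therefore at most $C\alpha e^{-cH}$, which is at most $\alpha$ for large $H$.

\paragraph{Lower bound} We first show that
\begin{equation}\label{KL}
D(Q_{\theta\gamma}\|Q_{\theta\gamma'})\ge cr^2,\qquad\mbox{where } r=s|\gamma-\gamma'|.
\end{equation}
Let $\xi$ be the log-likelihood ratio of these two distributions for one observation, and let $Q=Q_{\theta\gamma}$. Up to a constant, $\xi$ equals $\lambda_s(\theta,\gamma)l_{\theta\gamma}-\lambda_s(\theta,\gamma')l_{\theta\gamma'}$, which is bounded in absolute value by $CrV_1$. Its mean is $O(r^2)$ by \eqref{com} and \eqref{drift}. Thus $E^Q\xi^4\le Cr^4$, while $E^Q\xi^2\ge cr^2$ by \eqref{cov}. The Paley--Zygmund inequality gives $Q(|\xi|\ge cr)\ge c$. Since $r$ is bounded,
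\[
E^Q\xi=E^Q(e^{-\xi}-1+\xi)\ge cE^Q\min(\xi^2,1)\ge cr^2,
\]
which is \eqref{KL}.

Take $\phi$ and $R$ as in \eqref{R}. We may assume that $R\le B_n$. It is enough to prove that
\begin{equation}\label{goal}
\sum_{\gamma\in F}e^{-\nu_s(\gamma)R}\le C\qquad\mbox{for every cluster }F,
\end{equation}
because then $B_n\le R+C/s$. For any constant $L'$, greedy coloring splits a cluster into a bounded number of sets that are $L'/z$-separated. So we may assume that $F$ has this separation, with $L'$ to be chosen below.

Pick $\theta\in\Pi_s(F)$. Then $n\delta(\theta,\gamma)\le C/s$ for $\gamma\in F$. With $\lambda=\lambda_s(\theta,\gamma)$ and constants $L$ and $H'$, define
\[
x_\gamma=\frac{R+n\delta(\theta,\gamma)+H'}{1-\lambda},\qquad E_\gamma=\{x_\gamma<W_{\theta\gamma}\le x_\gamma+L/s\},
\]
\[
G_\gamma=E_\gamma\cap\{\Lambda_\gamma>\Lambda_{\gamma'}\mbox{ for all }\gamma'\in F\setminus\{\gamma\}\}.
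\]
The events $G_\gamma$ are disjoint. We choose $L$, $L'$, $H'$ and $n_0$ in this order.

By \eqref{Bcrude}, $x_\gamma\le M\sqrt n$ for a constant $M$ that does not depend on $H'$, once $\sqrt n\ge H'$. Apply Lemma~\ref{LemLocal}(b) to the interval that starts at $x_\gamma$ and has length $\min(L/s,\sqrt n)$. For a large $L\ge\max J$, this gives $Q_{\theta\gamma}(E_\gamma)\ge c/z$.

By \eqref{com},
\[
\Lambda_\gamma-\Lambda_{\gamma'}=nD(Q_{\theta\gamma}\|Q_{\theta\gamma'})+z|\gamma-\gamma'|\,Y,
\]
where $Y$ is a normalized sum for $Q_{\theta\gamma}$. By \eqref{KL}, the inequality $\Lambda_{\gamma'}\ge\Lambda_\gamma$ forces $|Y|\ge cz|\gamma-\gamma'|$. Covering the interval in $E_\gamma$ by $O(1/s)$ unit intervals and using Lemma~\ref{LemLocal}(a), we get
\[
Q_{\theta\gamma}(E_\gamma\setminus G_\gamma)\le\frac Cz\sum_{\gamma'\in F\setminus\{\gamma\}}(z|\gamma-\gamma'|)^{-p}\le\frac C{z(L')^p}.
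\]
For large $L'$ it follows that $Q_{\theta\gamma}(G_\gamma)\ge c/z$. By \eqref{com}, $\Pg(G_\gamma)\ge c\alpha e^{-\lambda x_\gamma}$.

On the other hand, \eqref{NP} gives
\[
\Eg(1-\phi;\,G_\gamma)\le ae^{R+n\delta-x_\gamma}\le C\alpha e^{-H'}e^{-\lambda x_\gamma}.
\]
For large $H'$ we conclude that
\[
\alpha\ge\sum_{\gamma\in F}\Eg(\phi;\,G_\gamma)\ge c\alpha\sum_{\gamma\in F}e^{-\lambda x_\gamma}.
\]
Finally, $|\lambda/(1-\lambda)-\nu_s(\gamma)|R\le CsB_n/z\le C$ and $\lambda n\delta\le C$. Hence $\lambda x_\gamma\le\nu_s(\gamma)R+C$, and \eqref{goal} follows.

\section{Proof of Corollary \ref{Cor}}

(i) Here $\nu_s\asymp1$, so $B_n$ is comparable to the logarithm of the largest size of a cluster. If $\Pi_{s_*}$ is an immersion, then $|\Pi_s(\gamma)-\Pi_s(\gamma')|\ge c|\gamma-\gamma'|$ whenever $|\gamma-\gamma'|$ and $|s-s_*|$ are small. Clusters then have bounded size.

Otherwise, the derivative of $\Pi_{s_*}$ at some $\gamma_*$ annihilates a unit vector $e$. Choose $\gamma_n\to\gamma_*$ with $z\,{\rm dist}(\gamma_n,\partial\Gamma)\to\infty$. For any fixed $M$, the projections of $\gamma_n+je/z$, $1\le j\le M$, have diameter $o(1/z)$. These points eventually form a cluster, so $B_n\to\infty$. In both cases Theorem~\ref{ThmGeneral} gives the assertion.

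(ii) Near each point of $J\times\Gamma$, some $d_h-k$ components of $\Pi_s$ and $k$ coordinates of $\gamma$ form a bi-Lipschitz chart, uniformly in $s$. Finitely many such neighborhoods cover $J\times\Gamma$. In each chart, a cluster is $c/z$-separated and lies in a bounded box with $d_h-k$ sides of length $O(1/z)$. It thus has at most $Cz^k$ points, and $B_n\min\nu_s\le k\log z+C$.

For the reverse bound, fix $\epsilon>0$ and a finite $\epsilon$-net of $\Gamma$ consisting of interior points. By the constant rank theorem, the fiber of $\Pi_s$ through a net point contains, within distance $\epsilon$ of that point, a graph over a $k$-dimensional ball. The radius of the ball is bounded below uniformly on $J$. This graph contains a cluster of at least $c_\epsilon z^k$ points.

Choose the net point within $\epsilon$ of a minimizer of $\nu_s$. Since $|\nabla\log\nu_s|\le C$, we have $\nu_s\le e^{C\epsilon}\min\nu_s$ on the cluster. Therefore $e^{C\epsilon}B_n\min\nu_s\ge k\log z+\log c_\epsilon$. Now let $z\to\infty$ and then $\epsilon\to0$. The error $C/s$ in Theorem~\ref{ThmGeneral} is $o(\log z/\min\nu_s)$, so the result follows.

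\section{Proof of Proposition \ref{PropCox}}

Let $v$ be a bounded function with $\Eg v=0$ and $\Eg(vl_{\theta\gamma})=1$, and let $P_\epsilon$ have density $(1+\epsilon v)g_\theta$. For small $\epsilon>0$,
\[
D(P_\epsilon\|h_\gamma)=\rho_0(\gamma)-\epsilon+O(\epsilon^2)<\rho_0(\gamma).
\]
If $A_n$ is the acceptance region, the data processing inequality gives
\[
nD(P_\epsilon\|h_\gamma)\ge-P_\epsilon(A_n)\log\Ph(A_n)-\log2.
\]
So it suffices to show that $P_\epsilon(A_n)\to1$. By the uniform law of large numbers, $P_\epsilon$-almost surely,
\begin{equation}\label{ulln}
\limsup_n n^{-1}\log LR_n\le\max_{\gamma'}\Eg\{(1+\epsilon v)l_{\theta\gamma'}\}.
\end{equation}

(i) Under a minimizer of $\kappa$, $n^{-1}\log LR_n\to-\min\kappa$. The critical values $c_n$ for $\log LR_n$ must therefore satisfy $\liminf c_n/n\ge-\min\kappa$. The right side of \eqref{ulln} is $-\kappa(\theta)+O(\epsilon)$, which is strictly smaller for small $\epsilon$.

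(ii) By linear independence, $v$ can be chosen so that, in addition, $\Eg(v\nabla_\theta\log g_\theta)=0$ and $\Eg(vl_{\theta\gamma_\theta})=-1$. Since $\gamma_\theta$ is unique, the right side of \eqref{ulln} is then $-\kappa(\theta)-\epsilon+o(\epsilon)$.

The Fisher information at $\theta$ is nonsingular and the null family is identifiable, so $D(g_\theta\|g_{\theta'})\ge c|\theta'-\theta|^2$. As $v$ is orthogonal to the score,
\[
\Eg\{(1+\epsilon v)\log(g_{\theta'}/g_\theta)\}\le-(c-C\epsilon)|\theta'-\theta|^2.
\]
For small $\epsilon$, it follows that $\hat\theta\to\theta$ under $P_\epsilon$. Cox's statistic divided by $n$ then has a negative upper limit, and $P_\epsilon(A_n)\to1$.

\section{Proofs of Lemmas \ref{LemLocal} and \ref{LemSob}}\label{AppLem}

\paragraph{Proof of Lemma \ref{LemLocal}} Under $Q$, the summands of $W$ are centered, with variance $\sigma^2\asymp1$ and bounded third moment. Part (b) follows from the Berry--Esseen theorem.

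For (a), split the sample into two halves and write $Y=Y_1+Y_2$ accordingly. Then $(1+|Y|)^p\le2^p\{(1+|Y_1|)^p+(1+|Y_2|)^p\}$. Condition on one half. The Berry--Esseen theorem for the other half bounds the conditional probability of $\{x\le W\le x+1\}$ by $Cn^{-1/2}$. The moments of $Y_1$ and $Y_2$ are bounded by the Marcinkiewicz--Zygmund inequality, which proves (a).

For (c), change measure by \eqref{com} and sum (a) over unit intervals. The two geometric series have sums $O(1/s)$ and $O(1)$ by \eqref{lam}, and $a/s\asymp\alpha$.

For (d), let $\Psi(y)=e^{y^2/2}\bar\Phi(y)$, so that $|\Psi'(y)|\le Cy^{-2}$ for $y>0$. The function $w\mapsto e^{-\lambda w}1\{w>0\}$ has total variation $2$. By \eqref{com} and the Berry--Esseen theorem,
\[
\Pg(W>0)=e^{-z^2/2}\{\Psi(y)+O(n^{-1/2})\},\qquad y=\lambda\sigma\sqrt n.
\]
By \eqref{lam}, $y\asymp z$ and $|y-z|\le Csz$. Hence $\Psi(y)-\Psi(z)=O(s/z)=O(n^{-1/2})$, and $\Pg(W>0)=\alpha+O(a)$. On $\{W\le1/s\}$ we have $d\Pg/dQ\ge ce^{-z^2/2}$. Since $1/s\le C\sqrt n$, part (b) shows that $\Pg(0<W\le x)$ and $\Pg(-x<W\le0)$ are at least $a(cx-C)$ in the respective ranges of $x$. This proves (d).

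\paragraph{Proof of Lemma \ref{LemSob}} For $p>d$, Morrey's inequality states that $\sup_U|w|^p\le C\int_U(|w|^p+|\nabla w|^p)$ for every Lipschitz function $w$ on $U$ \citep[Chapter~4]{adams}. Let $r=\min(\ell_0,1/{\rm diam}\,U)/\ell\le1$. The homothetic copy $U'=y_0+r(U-y_0)$ contains $y_0$, lies in $U$, and is within distance $1/\ell$ of $y_0$. Rescaling gives
\[
|w(y_0)|^p\le Cr^{-d}\int_{U'}(|w|^p+r^p|\nabla w|^p).
\]
Take $w=\min\{1,\max(1+f,0)\}$. Then $w(y_0)=1$, $0\le w\le1\{f>-1\}$, and $|\nabla w|\le|\nabla f|\,1\{f>-1\}$ almost everywhere. The lemma follows.

\end{document}
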